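**Article**

Claude

*Autonomous unpublished manuscript*

# Sequential Sampling of Graph Signals with an Unknown Low-Pass Spectrum

**Abstract:** The best sampling set for a random graph signal depends on its power spectrum. We ask how many more samples are needed when the spectrum is an arbitrary unknown non-increasing sequence. The signal is Gaussian on a graph with $N$ vertices, vertices may be sampled repeatedly, the noise variance $\sigma^2$ is known, and the budget and signal-to-noise ratio are polynomially bounded in $N$. The benchmark is the error of the optimal $m$-sample design for the true spectrum, plus $\sigma^2/m$ per vertex. For $m\ge N^{5/6}$, we give a sequential strategy that matches this benchmark on every graph, up to factors $N^{o(1)}$ in sample size and error. In contrast, strategies that fix their samples in advance need $\min\{m,N^{1/3}\}$ times more samples on the worst graph, and this is tight up to logarithms at constant error ratio. Some condition on the budget is necessary: for $m\le N^{1/7}$, sequential strategies also lose a factor $m$, up to logarithms. The results concern sample complexity, and the strategies are not computationally efficient.

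**Keywords:** graph signal; sequential sampling; unknown power spectrum; optimal design; adaptivity gap

## 1. Introduction

Measurements on a network are often modeled as graph signals whose power decreases with graph frequency [1]. If the power spectrum is known and the signal is Gaussian, choosing the vertices to observe is a problem of Bayesian experimental design [2]. Feedback is then useless, because the posterior covariance does not depend on the observed values.

Lin et al. [3] argued that the situation changes when the spectrum is unknown. They alternate between uncertainty sampling and estimation of a two-parameter Butterworth spectrum, and they prove consistency under conditions on the estimated hyperparameters. Their simulations approach an oracle that knows the model. An earlier paper [4] closes by proposing the case in which the filter itself is unknown. Two questions underlie this work. Can a sampler do as well as one that knows the spectrum, at a finite budget? Is sequential sampling needed for that?

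Existing guarantees do not answer them. Leverage-type sampling gives strong worst-case bounds for a known subspace [5–7], but it can be far from the best design for a particular graph. Chen et al. [8] found that feedback does not improve their minimax rates over a known class of approximately bandlimited signals. Meyer and Musco [9] showed that tuning common kernel families costs only a logarithmic factor in samples under adversarial noise. Their comparison is with a sample bound for the known kernel, not with its optimal design. Subsampling for spectrum estimation is studied in [10], where the target is the spectrum and not the signal.

In this work, the comparison is with the optimal design, and nothing is assumed about the shape of the spectrum except monotonicity. We assume a known noise variance and polynomially bounded budget and signal-to-noise ratio, and we allow an additive error $\sigma^2/m$ per vertex. The table gives the factor by which the oracle budget $m$ must grow on the worst graph. Factors $N^{o(1)}$ in sample size and error are ignored.

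| Oracle budget | Samples fixed in advance | Sequential sampling |
|---|---|---|
| $m\le N^{1/7}$ | $m$ | $m$ |
| $N^{1/7}<m<N^{5/6}$ | $\min\{m,N^{1/3}\}$ | at most $\min\{m,(N/m)^{1/3},N^{5/6}/m\}$ |
| $m\ge N^{5/6}$ | $N^{1/3}$ | $1$ |

Five entries are sharp. The exact sequential factor in the middle row is not determined here.

The main difficulty is that the spectrum cannot in general be learned within the budget. We show that this is unnecessary. If most of the remaining candidate spectra look alike under the average of their optimal designs, then this average is already a good design for a fixed fraction of them. The proof rests on a new matrix inequality for families of monotone sequences (Lemma 3).

Section 2 gives the model and Section 3 the algorithm. Section 4 states the guarantees, Section 5 constructs the hard instances, and Section 6 concludes. Proofs are in the appendices.

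We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite order. The notations $\lesssim$ and $O(\cdot)$ hide constants that depend only on the exponent $\omega$ below, and $\tilde O(\cdot)$ also hides powers of $\log N$. We assume that $N$ exceeds such a constant. "With high probability" means with failure probability at most $N^{-4\omega-6}$.

## 2. System Model

### 2.1. Preliminaries

The graph is connected, undirected and weighted. Let $v_1=\mathbf 1/\sqrt N,v_2,\dots,v_N$ be orthonormal Laplacian eigenvectors, ordered by increasing eigenvalue. Let $P_k$ project onto the first $k$ of them, with $P_k=I$ for $k\ge N$.

### 2.2. Signal Prior

A *spectrum* is a sequence $s_1\ge\dots\ge s_N\ge0$. A single signal is drawn from

$$f\sim\mathcal N(0,\Sigma_s),\qquad \Sigma_s=\sum_k s_kv_kv_k^T .$$

The graph is known and $s$ is not. The prior of [3] is the special case $s_k=(\alpha+\gamma\lambda_k^{2n})^{-1}$, where the $\lambda_k$ are the Laplacian eigenvalues.

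### 2.3. Observation Model

A sample at vertex $i$ returns $f_i$ plus fresh $\mathcal N(0,\sigma^2)$ noise, where $\sigma^2>0$ is known. Vertices may be sampled repeatedly. A *batch* strategy chooses all vertices, possibly at random, before seeing any value. A *sequential* strategy may use the earlier values. Both may use any estimator $\hat f$.

### 2.4. Problem Formulation

Fix a constant $\omega\ge1$. Throughout, $m\le N^\omega$, and a spectrum is *admissible* if $s_1\le N^\omega\sigma^2$. Let $\mathrm{OPT}_m(s)$ be the least value of $\mathbb E\|\hat f-f\|^2$ attainable with $m$ samples when $s$ is known. The benchmark is

$$\mathcal R_m(s)=\mathrm{OPT}_m(s)+N\sigma^2/m .$$

The second term is the error of estimating an unknown constant signal. For $\rho,K\ge1$, a strategy is *$(\rho,K)$-competitive* if it takes at most $\rho m$ samples and

$$\mathbb E\|\hat f-f\|^2\le K\,\mathcal R_m(s)\quad\text{for every admissible } s .$$

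In the algorithms and proofs we rescale the data so that $\sigma^2=m$. Then $\mathcal R_m=\mathrm{OPT}_m+N$, and admissible spectra have $s_1\le N^{2\omega}$.

A *design* is a diagonal matrix $W\succeq0$. Define

$$C_s(W)=\Sigma_s^{1/2}\big(I+\Sigma_s^{1/2}W\Sigma_s^{1/2}\big)^{-1}\Sigma_s^{1/2}.$$

This matrix increases with $\Sigma_s$ and decreases with $W$. If a strategy has sampled each vertex $i$ exactly $n_i$ times, the posterior covariance is $C_s(\mathrm{diag}(n_i)/m)$. Hence $\mathrm{OPT}_m(s)$ is attained by a fixed design $W_s$ of trace one.

The oracle's estimate has the form $B_sf+\tilde B_s\zeta$, where $\zeta$ is standard Gaussian and $B_s=\tilde B_sW_s^{1/2}$. With $E_s=I-B_s$,

$$\mathrm{OPT}_m(s)=\mathrm{tr}(E_s\Sigma_sE_s^T)+\|\tilde B_s\|_F^2. \tag{1}$$

## 3. Algorithm

### 3.1. Signal Estimation

The algorithm produces a list of candidate estimates and then selects one. The following tools are standard. Part (a) follows multilevel Monte Carlo approximation [11], and part (b) uses a tournament as in [12].

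**Lemma 1.** *Fix $f$.*

*(a) Let $P$ be an orthogonal projector of rank $d\le n$, and let $g\in\mathbb R^N$. A batch of $O(n\log N)$ samples gives $g'$ with*
$$\mathbb E\|f-g'\|^2\le2\|(I-P)(f-g)\|^2+dmN/n+N^{-2\omega-2}\|f-g\|^2 .$$

*(b) Given $M$ candidates $g$, a batch of $O(m\log(MN))$ fresh samples, at locations independent of the candidates, gives $\hat f$ such that, with high probability,*
$$\|f-\hat f\|^2\lesssim\min_g\|f-g\|^2+\|f-P_mf\|^2+N .$$

### 3.2. Sample Selection

We will use designs with positive weight at every vertex, even when $m\ll N$. For $W\succ0$, a *$W$-snapshot* is a random vector $z$ that, given $f$ and the past, has mean $f$ and covariance at most $W^{-1}$. Uncertainty sampling, which always picks a vertex of largest posterior variance, makes snapshots cheap.

**Lemma 2.** *Let $R\ge N$ and an integer $D\ge\min\{\sqrt{2R},2m\}$ be polynomially bounded in $N$. Put $\bar\Sigma=2N^{2\omega}P_D+(2R/D)I$. Suppose that $s_1\le2N^{2\omega}$ and $\mathrm{OPT}_m(s)\le R$.*

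*(a) We have $\sum_{k>m}s_k\le\mathrm{OPT}_m(s)$ and $\Sigma_s\preceq\bar\Sigma$.*

*(b) Let $v\ge8R/D$. Uncertainty sampling with prior covariance $\bar\Sigma$ and noise variance $v$ makes all posterior variances at most $v$ within $O(D\log N)$ steps.*

*(c) There is a fixed pilot batch of $O(D\log N)$ samples after which, with high probability, independent $W$-snapshots can be produced for any design $W\succ0$. Each takes $O(1+(m+R/D)\,\mathrm{tr}W\log N)$ samples, at locations drawn with probabilities $W_{ii}/\mathrm{tr}W$.*

### 3.3. Hypotheses and Tests

Let $0<\eta\le1/2$ and $R\ge N$. The hypothesis set $\Theta=\Theta(R,\eta)$ consists of the spectra $\theta$ with $\mathrm{OPT}_m(\theta)\le R$ whose entries are at most $2N^{2\omega}$ and lie in the grid $\{N^{-1}(1-\eta)^{-j}:j\ge0\}$. A spectrum is determined by how often it takes each value, so

$$\log|\Theta|\lesssim\eta^{-1}\log^2N. \tag{2}$$

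Each hypothesis represents the box

$$\mathcal U_\theta=\{s\in\mathbb R^N:(1-\eta)\theta_k-1/N\le s_k\le\theta_k\text{ for all }k\}.$$

Call $R$ *valid* if $R\ge3\mathcal R_m(s)$ for the true spectrum $s$. Let $\theta^*$ be $s$ rounded up to the grid, so that $s\in\mathcal U_{\theta^*}$. If $R$ is valid, then $\theta^*\in\Theta$. Indeed, $\Sigma_{\theta^*}\preceq2\Sigma_s+I/N$ and $\|E_s\|_F^2\le2\mathcal R_m(s)$. By (1), the oracle for $s$ therefore has error at most $3\mathcal R_m(s)$ under $\theta^*$.

Let $u=c_1\log^2(N|\Theta|)$ and $h=c_2u$, with sufficiently large constants. For a design $W\succ0$, put $S_{\theta\theta'}=\Sigma_{\theta\vee\theta'}+W^{-1}$, where $\vee$ is the entrywise maximum. Two hypotheses are *neighbors* if

$$\big\|S_{\theta\theta'}^{-1/2}(\Sigma_s-\Sigma_{s'})S_{\theta\theta'}^{-1/2}\big\|_F\le h\quad\text{for some }s\in\mathcal U_\theta,\ s'\in\mathcal U_{\theta'}. \tag{3}$$

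Otherwise, separation of convex sets gives a symmetric $M$ and a real $\tau$ with $\|S_{\theta\theta'}^{1/2}MS_{\theta\theta'}^{1/2}\|_F=1$ and

$$\mathrm{tr}(M\Sigma_s)\ge\tau+h/2\ \text{ on }\mathcal U_\theta,\qquad \mathrm{tr}(M\Sigma_s)\le\tau-h/2\ \text{ on }\mathcal U_{\theta'}. \tag{4}$$

The *test* of this pair computes the median of $z^TMz'$ over $O(u)$ independent pairs of $W$-snapshots. It rejects $\theta'$ if the median exceeds $\tau$, and rejects $\theta$ otherwise. Testing between convex neighborhoods is the method of Le Cam and Birgé [13].

### 3.4. Sequential Sampling and Estimation

Let $A=N^{o(1)}$ be the number from Lemma 3 below. Put $\eta=1/(8A)$ and $R_1=c_3A^2h^2R\log(2|\Theta|)$, with $c_3$ a large constant. Algorithm 1 shrinks the hypothesis set geometrically, in the spirit of the halving method [14].

**Algorithm 1.** Sequential elimination at error level $R$.

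1. Take the pilot of Lemma 2 with $D=\lceil\sqrt{2R}\rceil$. Set $\mathcal H=\Theta(R,\eta)$.
2. While $\mathcal H$ is non-empty:
   - Set $W=I/N+(2/|\mathcal H|)\sum_{\theta\in\mathcal H}W_\theta$, and take $O(u)$ $W$-snapshots.
   - For each snapshot $z$ and each $\theta\in\mathcal H$, record the candidate $\Sigma_\theta(\Sigma_\theta+W^{-1})^{-1}z$.
   - Test all pairs in $\mathcal H$ that are not neighbors. Call $\theta\in\mathcal H$ *central* if it has at least $0.9|\mathcal H|$ neighbors in $\mathcal H$, counting itself.
   - If some non-central $\theta\in\mathcal H$ was rejected by no test in this round, replace $\mathcal H$ by the set of its neighbors in $\mathcal H$.
   - Otherwise, replace $\mathcal H$ by $\{\theta\text{ central}:\mathrm{tr}\,C_\theta(W)>R_1\}$.

When $R$ is large, it is cheaper to estimate the error of each oracle directly. We use a quadratic statistic, as in the estimation of learnability [15].

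Let $k=\lceil R/N\rceil$ and $\theta\in\Theta(R,1/2)$. Project out the top $k$ left singular vectors of $\tilde B_\theta$. What remains of $\tilde B_\theta$ has squared operator norm at most $R/k\le N$. Since $\mathrm{tr}W_\theta=1$, what remains of $B_\theta$ has squared Frobenius norm at most $N$. Now project out the top $k$ left singular vectors of this remainder as well. We obtain a projector $\Pi_\theta$ of rank at most $2k$ with

$$\|(I-\Pi_\theta)B_\theta\|_F^2\le N,\qquad\|(I-\Pi_\theta)B_\theta\|^2\le N/k. \tag{5}$$

Write $E'_\theta=(I-\Pi_\theta)E_\theta$.

**Algorithm 2.** Direct selection at error level $R\in[m^2,6mN]$.

1. Take the pilot with $D=2m$, and $\tilde O(1)$ pairs of snapshots for $W=k^{-3/2}I$.
2. Choose $\theta\in\Theta(R,1/2)$ minimizing the median of $(E'_\theta z)^TE'_\theta z'$.
3. Run the oracle for $\theta$, and multiply its estimate by $I-\Pi_\theta$ to get $g$.
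4. Record the output of Lemma 1(a) for this $g$, with $P=\Pi_\theta$ and $n=12m$.

**Algorithm 3.** Complete strategy with parameter $n\ge m$.

1. Record the output of Lemma 1(a) with $P=P_m$, $g=0$ and this $n$.
2. For each $R=2^jN\le48n^2$, $j\ge0$, run Algorithm 1.
3. If $m\ge N^{5/6}$, run Algorithm 2 for each $R=2^jN$ in $[m^2,6mN]$.
4. Select among all candidates by Lemma 1(b). Project the result onto the ball of radius $N^{\omega+1}$ about the origin.

## 4. Asymptotic Analysis

We begin with the inequality that exploits monotonicity. Let $\mathcal X$ be a finite set of spectra with entries in $[1/N,2N^{2\omega}]$, and attach a vector $\phi_x\in\mathbb R^N$ to each $x\in\mathcal X$. For $\mathcal Y\subseteq\mathcal X$, let $\Phi_{\mathcal Y}$ have rows $\phi_x^T$ for $x\in\mathcal Y$. Let $s_{\mathcal Y}$ be the entrywise maximum of $\mathcal Y$, and let $J_{\mathcal Y}=I-\mathbf 1\mathbf 1^T/|\mathcal Y|$. Define

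$$\varrho=\sum_{x\in\mathcal X}\phi_x^T\Sigma_x\phi_x,\qquad\lambda(\mathcal Y)=\|\Phi_{\mathcal Y}\Sigma_{s_{\mathcal Y}}\Phi_{\mathcal Y}^T\|,$$

$$\varepsilon(\mathcal Y)=\max_{\theta,\theta'\in\mathcal Y}\|\Phi_{\mathcal Y}(\Sigma_\theta-\Sigma_{\theta'})\Phi_{\mathcal Y}^T\|,\qquad\varepsilon^\circ(\mathcal Y)=\max_{\theta,\theta'\in\mathcal Y}\|J_{\mathcal Y}\Phi_{\mathcal Y}(\Sigma_\theta-\Sigma_{\theta'})\Phi_{\mathcal Y}^T\|.$$

**Lemma 3.** *There is a number $A=\exp(O((\log N)^{3/4}\log\log N))$, depending only on $N$ and $\omega$, with $A\ge\log N$, such that:*

*(a) $\lambda(\mathcal X)\le A(\varrho+\varepsilon(\mathcal X))$;*

*(b) $\lambda(\mathcal Y)\le A(\varrho+\varepsilon^\circ(\mathcal Y))$ for some $\mathcal Y\subseteq\mathcal X$ with $|\mathcal Y|\ge|\mathcal X|/2$.*

Think of $\phi_x^Tf$ as an error made by the oracle for $x$. Part (a) says that if each error is small under its own spectrum, and the joint covariance of the errors hardly depends on the spectrum, then this covariance is small under every spectrum. The bound does not depend on $|\mathcal X|$. It implies that Algorithm 1 always makes progress.

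**Lemma 4.** *Let $\mathcal H\subseteq\Theta(R,\eta)$ be non-empty, and let $W$ be as in Algorithm 1. Fewer than $0.9|\mathcal H|$ hypotheses are central and satisfy $\mathrm{tr}\,C_\theta(W)>R_1$.*

**Lemma 5.** *Algorithm 1 takes $A^{O(1)}(m+\sqrt R)$ samples. If $R$ is valid, then with high probability it records a candidate $g$ with $\|f-g\|^2\le A^{O(1)}R$.*

Lemmas 1–5 are proved in Appendices A–E. They give the main result, whose proof is also in Appendix E. All theorems are under the assumptions of Section 2.

**Theorem 1.** *There is a factor $\Lambda=\exp(O((\log N)^{3/4}\log\log N))=N^{o(1)}$ such that the following hold on every graph.*

*(a) If $m\ge N^{5/6}$, there is a $(\Lambda,\Lambda)$-competitive sequential strategy.*

*(b) For every $m$, a sequential strategy with $\Lambda\,(m+\min\{N^{1/3}m^{2/3},N^{5/6}\})$ samples has mean squared error at most $\Lambda\mathcal R_m(s)$ for all admissible $s$.*

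*(c) For every $m$, a sequential strategy with $\Lambda m$ samples has mean squared error at most $\Lambda\mathcal R_m(s)$ for all admissible $s$ with $\mathcal R_m(s)\le8m\sigma^2$.*

The next theorem determines what can be done without feedback.

**Theorem 2.** *(a) On every graph there is a $(\rho,O(1))$-competitive batch strategy with $\rho=\tilde O(\min\{m,N^{1/3}\})$.*

*(b) For all $N$, $m$ and $K$, there is a graph on which every $(\rho,K)$-competitive batch strategy has*
$$\rho\gtrsim\frac{\min\{m,N^{1/3}\}}{K^3\log^4N}.$$

For small budgets, feedback does not help in the worst case.

**Theorem 3.** *If every graph on $N$ vertices has a $(\rho,K)$-competitive sequential strategy, then*
$$\rho\gtrsim\frac{\min\{m,(N/m^3)^{1/4}\}}{K\log N}.$$

Theorem 2(a) is proved in Appendix F, and the lower bounds in Appendix G. The three theorems give the table of Section 1. The hard spectra for Theorem 2(b) have $\mathcal R_m\le8N\sigma^2/m$, so Theorem 1(c) applies to them once $m\ge\sqrt N$.

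**Corollary 1.** *Let $m\ge\sqrt N$, and consider the admissible spectra with $\mathcal R_m(s)\le8m\sigma^2$. To reach error $N^{o(1)}\mathcal R_m(s)$ for all of them, $N^{o(1)}m$ sequential samples suffice on every graph. On some graphs, $N^{1/3-o(1)}m$ batch samples are necessary.*

## 5. Hard Instances

The hard graphs contain $n$ groups of vertices, each of which could measure the same $k$ low frequencies. Higher frequencies contaminate all groups but one, and the spectrum determines which.

### 5.1. The Graphs

Take integers $1\le k\le m$, $n\ge2$ and $\kappa\ge2$. We use a family of intervals of $\{1,\dots,n\}$, divided into classes, in which every point lies in exactly $p$ intervals. There are two versions.

- *Tree.* Here $n=2^p$ and $\kappa\ge p$. The family consists of the dyadic intervals of lengths $n/2,\dots,1$. Class $i\ge1$ contains those with length in $[n\kappa^{-2i},n\kappa^{2-2i})$. Put $t_1=16\kappa^2kn$ and $\mathcal E=64p\kappa^4k^2n$.
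- *Flat.* Here $p=1$, and the family consists of the singletons, all in class 1. Put $t_1=16\kappa^2k$ and $\mathcal E=32\kappa^2k^2n$.

Assume $\mathcal E\le N$. Put $\beta=\kappa k/p$ and $t_j=t_1\kappa^{1-j}$.

There are $kn$ *probe* vertices $(c,x)$, with $c\le k$ and $x\le n$. The other $N_0\ge N/2$ vertices form the *bulk*. Define a matrix $X$ whose rows are indexed by the probes. For each $c$ it has the following columns:

- one *target*, equal to $k/\sqrt N$ on all probes $(c,x)$ and zero elsewhere;
- for each interval $\mathcal I$ of class $i$ and each $j\in\{2i-1,2i\}$, one *blocker* of level $j$, equal to $\sqrt{\beta/t_j}$ on $\{c\}\times\mathcal I$ and zero elsewhere.

Each blocker has squared norm at most $1/(16p)$. The blockers form $2p$ families, each with disjoint supports. The targets have disjoint supports and squared norm $k^2n/N\le1/8$. Hence $\|X\|^2\le1/4$.

There are at most $5kn<N_0$ columns. Extend them to the bulk by

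$$V=\begin{pmatrix}X\\ UY-\mathbf 1\mathbf 1^TX/N_0\end{pmatrix},\qquad Y=\big(I-X^TX-X^T\mathbf 1\mathbf 1^TX/N_0\big)^{1/2},$$

where $U$ has orthonormal columns orthogonal to $\mathbf 1$. Then $V^TV=I$ and $\mathbf 1^TV=0$.

Take $U$ uniformly at random. Concentration on the sphere and a union bound show that, for any prescribed list of at most $N$ vectors $\xi$, some $U$ satisfies

$$(V\xi)_i^2\lesssim\|\xi\|^2(\log N)/N\quad\text{for all bulk vertices }i\text{ and all listed }\xi. \tag{6}$$

Order the basis as follows: the constant vector, the targets, the blockers by increasing level, and any orthonormal completion. Within an odd level, sort by increasing $\max\mathcal I$. Within an even level, sort by decreasing $\min\mathcal I$.

For small $\delta>0$, the matrix $\sum_{j\ge2}(N+j\delta)v_jv_j^T$ has zero row sums and is close to $NI-\mathbf 1\mathbf 1^T$. It is therefore the Laplacian of a weighted complete graph with this ordered eigenbasis.

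### 5.2. The Spectra

Fix $\theta\in\{1,\dots,n\}$. A blocker is *active* if its level is odd and $\max\mathcal I<\theta$, or if its level is even and $\min\mathcal I>\theta$. For each $c$, an interval has one active blocker if it omits $\theta$, and none if it contains $\theta$.

The spectrum $s^\theta$ gives variance $N$ to the constant vector and the targets. At level $j$ it gives $t_j$ to active blockers and $t_{j+1}$ to the others. All remaining variances are zero. The active blockers come first in each level, so $s^\theta$ is non-increasing and admissible.

The total variance of the blockers is at most $\mathcal E$. In the tree version, this uses that there are at most $p$ classes and that class $i$ has at most $2\kappa^{2i}$ intervals.

An oracle can sample each probe $(c,\theta)$ exactly $\lfloor m/k\rfloor$ times. In each average, the noise has variance at most $2k$, the blockers contribute $2p\beta/\kappa=2k$, and the constant vector contributes $1$. The targets are thus estimated with total error at most $5N$. Estimating all other coefficients by zero gives

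$$\mathcal R_m(s^\theta)\le8N. \tag{7}$$

## 6. Conclusions

For Gaussian signals with known noise level and polynomially bounded parameters, sequential sampling removes the need to know the low-pass spectrum, up to subpolynomial factors, once $m\ge N^{5/6}$. Batch sampling can then need $N^{1/3-o(1)}$ times more samples.

The lower bounds use specially weighted complete graphs and say nothing about typical networks. The upper bounds use exhaustive search over spectra and oracle designs, and they are not guarantees for the algorithm of [3]. It remains open whether a polynomial-time strategy can do as well, whether $\Lambda$ can be made polylogarithmic, and what the exact sequential factor is for $N^{1/7}<m<N^{5/6}$.

## Appendix A. Proof of Lemma 1

Two standard facts are used throughout the appendices.

- The median of $O(u)$ independent unbiased estimates of variance at most $v$ has error at most $2\sqrt v$, except with probability $e^{-u}$.
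- For standard Gaussian $\xi$ and $u\ge1$, we have $|\xi^TM\xi-\mathrm{tr}M|\lesssim u\|M\|_F$, except with probability $2e^{-u}$ [16]. Consequently, any positive semi-definite quadratic forms $q_1,\dots,q_n$ in centered Gaussian vectors satisfy

$$\mathbb E\max_jq_j\lesssim\log(2n)\max_j\mathbb Eq_j. \tag{A1}$$

**Proof.** (a) We may assume $d\ge1$. Draw $4n$ vertices $i_j$ with probabilities $p_i=\frac12(P_{ii}/d+1/N)$, observe $y_j$, and put

$$g^+=g+\frac1{4n}\sum_j\frac{y_j-g_{i_j}}{p_{i_j}}Pe_{i_j}.$$

The vector $P(f-g^+)$ is centered, and its mean squared norm is at most

$$\frac1{4n}\sum_i\frac{P_{ii}((f_i-g_i)^2+m)}{p_i}\le\frac12\|f-g\|^2+\frac{dmN}{2n}.$$

The component $(I-P)(f-g)$ does not change. Iterating $O(\log N)$ times gives the claim.

(b) Replace each candidate $g$ by $P_mg$. This adds at most $\|f-P_mf\|^2$ to its squared error. Sample with the probabilities above for $P=P_m$, and write $e(g)^2=\|f-g\|^2+N$.

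For distinct candidates $g,g'$, let $\bar g$ be their midpoint and let $w=(g-g')/\|g-g'\|$. Then $w_i^2\le P_{ii}$. So the statistic $w_i(y-\bar g_i)/p_i$ has mean $w^T(f-\bar g)$ and second moment at most $2m\,e(\bar g)^2$. Medians of $O(\log(MN))$ averages, each of $O(m)$ samples, estimate all these means within $e(\bar g)/8$ with high probability.

Declare that $g$ beats $g'$ if the estimate is positive, breaking ties arbitrarily. If $e(g')>5e(g)$, then $\Delta=\|g-g'\|>4e(g)$, and

$$w^T(f-\bar g)\ge\Delta/2-e(g)>(\Delta/2+e(g))/8\ge e(\bar g)/8 .$$

So $g$ beats $g'$. A candidate with the most wins is the best candidate, or beats it, or beats a candidate that beats it. Its value of $e$ is therefore at most $25$ times the minimum. ∎

## Appendix B. Proof of Lemma 2

**Proof.** (a) The posterior covariance after $m$ samples is $\Sigma_s$ minus a matrix of rank at most $m$. Its $j$-th eigenvalue is at least $s_{j+m}$, which proves the first claim.

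For the second claim, it suffices to show $s_D\le2R/D$ when $D<N$. If $D\ge2m$, this follows from $(D-m)s_D\le R$. Otherwise $D^2\ge2R$. Since $\Sigma_s\succeq s_DP_D$ and $\mathrm{tr}W_s=1$, the arithmetic–harmonic mean inequality gives $R\ge D^2/(D/s_D+1)$. Again $s_D\le2R/D$.

(b) We use the log-determinant argument of [17]. Let $H$ be the diagonal matrix of sample counts. While the largest variance exceeds $v$, each step more than doubles $\det(I+H^{1/2}\bar\Sigma H^{1/2}/v)$. The function $\log\det(I+\cdot)$ is subadditive on positive semi-definite matrices. After $T$ such steps,

$$T\log2\le D\log(1+2N^{2\omega}T/v)+T/4 .$$

Hence $T\lesssim D\log N$.

(c) Use (b) with $v=m+8R/D$. The chosen vertices do not depend on the data. Let $g$ be the posterior mean in this nominal model. It is linear in the data, and the true prior and noise covariances are at most the nominal ones. So each $f_i-g_i$ is centered Gaussian with variance at most $v$. With high probability, $\max_i(f_i-g_i)^2\lesssim v\log N$.

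Now draw $n$ vertices with probabilities $p_i=W_{ii}/\mathrm{tr}W$, and put

$$z=g+\frac1n\sum_j\frac{y_j-g_{i_j}}{p_{i_j}}e_{i_j}.$$

This vector has mean $f$ and covariance at most $\mathrm{diag}\big((m+(f_i-g_i)^2)/(np_i)\big)$. That is at most $W^{-1}$ for some $n=O(1+v\,\mathrm{tr}W\log N)$. ∎

## Appendix C. Proof of Lemma 3

**Proof.** Pass to frequency coordinates, so that each $\Sigma_x$ is diagonal. Rescale so that all entries lie in $[1,2^\ell)$, where $\ell=O(\log N)$ is an integer with $2^\ell>N$. Write $G_\theta^{\mathcal Y}=\Phi_{\mathcal Y}\Sigma_\theta\Phi_{\mathcal Y}^T$.

*Step 1: two observations.* For $0\le j<\ell$, choose $\theta_j\in\mathcal Y$ with the most entries that are at least $2^j$. Monotonicity gives $s_{\mathcal Y}\le2\sum_j\theta_j$. Hence

$$\lambda(\mathcal Y)\le2\ell\,\|G^{\mathcal Y}_\theta\|\quad\text{for some }\theta\in\mathcal Y. \tag{A2}$$

Next, let $H$ and $Z$ be matrices of the same size with $N$ columns. Suppose every row of $H$ satisfies $|H_{xN}|+\sum_{r<N}|H_{xr}-H_{x,r+1}|\le v$. Then their entrywise product satisfies

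$$\|H\circ Z\|\le\ell v\|Z\|. \tag{A3}$$

This is the Rademacher–Menshov argument for triangular truncation [18]. Each row of $H$ is a combination of indicators of initial segments, with coefficients of total absolute value at most $v$. Each initial segment is a union of dyadic intervals with distinct lengths, and there are $\ell$ possible lengths. For one length and a unit vector $w$, the contribution to $((H\circ Z)w)_x$ has square at most $v^2\sum_{\mathcal I}(Z(1_{\mathcal I}w))_x^2$. The sum over $x$ is at most $v^2\|Z\|^2$, which proves (A3).

*Step 2: boxes.* Put $L=\lceil\ell^{1/4}\rceil$, $\gamma=2^{\ell/L}$, $q=\lceil\sqrt\ell\rceil$ and $b=2^q$. For $0\le l\le L$, let

$$k_l(x)=|\{r:x_r\ge\gamma^l\}|\in\{0,\dots,b^q-1\}.$$

A *box* is a product of $L$ $b$-adic intervals in this range. It defines the set $\mathcal Y$ of those $x\in\mathcal X$ for which $(k_1(x),\dots,k_L(x))$ lies in the box.

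Split each side that is not a singleton into its $b$ children. Replacing one side by a child gives a *slab*. Replacing all non-singleton sides by children gives a *cell*, and there are at most $b^L$ cells. Let $\lambda'$ be the largest value of $\lambda$ on a slab, or zero if there is no slab. With $\varepsilon=\varepsilon(\mathcal X)$, we claim that

$$\lambda(\mathcal Y)\le128L^2\ell^6\lambda'+8\ell^2\gamma\varrho+4\ell b^{L/2}\varepsilon. \tag{A4}$$

Choose one member of each non-empty cell, and let $\pi(x)$ be the member chosen in the cell of $x$. Let $M$ have rows $\phi_x^T\Sigma_{\pi(x)}\Phi_{\mathcal Y}^T$ for $x\in\mathcal Y$. For $\theta\in\mathcal Y$, the rows of $M-G^{\mathcal Y}_\theta$ in one cell form a matrix of norm at most $\varepsilon$. So $\|M-G^{\mathcal Y}_\theta\|\le b^{L/2}\varepsilon$. Also,

$$M=T\,\Sigma_{s_{\mathcal Y}}^{1/2}\Phi_{\mathcal Y}^T,\qquad T_{xr}=\phi_x(r)\,\pi(x)_r/\sqrt{s_{\mathcal Y}(r)},$$

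and therefore $\|M\|\le\|T\|\sqrt{\lambda(\mathcal Y)}$.

Write $T=T_0+\sum_{l=1}^LT_l$, where $T_l$ keeps the entries with $\gamma^{l-1}\le x_r<\gamma^l\le\pi(x)_r$. On the remaining entries, $\pi(x)_r\le\gamma x_r$. Since also $\pi(x)_r\le s_{\mathcal Y}(r)$, we get $\|T_0\|_F^2\le\gamma\varrho$.

By monotonicity, row $x$ of $T_l$ keeps an interval $\mathcal I_x$ of indices contained in $(k_l(x),k_l(\pi(x))]$. If side $l$ is a singleton, then $T_l=0$. Otherwise $\mathcal I_x$ lies in the child of side $l$ that contains $k_l(x)$. So $T_l$ is block diagonal, with one block for each slab $\mathcal Y'$ in direction $l$. That block equals

$$\Big(H\circ\big(\Phi_{\mathcal Y'}\Sigma_{s_{\mathcal Y'}}^{1/2}\big)\Big)\,\mathrm{diag}\big(\sqrt{s_{\mathcal Y'}/s_{\mathcal Y}}\big),\qquad H_{xr}=1_{\mathcal I_x}(r)\,\frac{\pi(x)_r}{s_{\mathcal Y'}(r)}.$$

Since $\pi(x)\in\mathcal Y'$, the ratio in $H_{xr}$ lies in $(0,1]$. Its total variation is at most that of its logarithm. This is at most $2\ell$, because both sequences are monotone. So (A3) applies with $v=4\ell$ and gives $\|T_l\|\le4\ell^2\sqrt{\lambda'}$. With (A2),

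$$\lambda(\mathcal Y)\le2\ell b^{L/2}\varepsilon+2\ell\sqrt{\lambda(\mathcal Y)}\big(\sqrt{\gamma\varrho}+4L\ell^2\sqrt{\lambda'}\big),$$

which implies (A4).

A box can be replaced by a slab at most $Lq$ times. Iterating (A4) proves (a) with an integer constant $A_0=\exp(O(\ell^{3/4}\log\ell))$.

*Step 3: part (b).* Let $\mathcal Y\subseteq\mathcal X$, and abbreviate $\lambda=\lambda(\mathcal Y)$ and $\varepsilon^\circ=\varepsilon^\circ(\mathcal Y)$. Suppose that

$$\lambda>512\,\ell A_0^4(\varrho+\varepsilon^\circ). \tag{A5}$$

We show that deleting at most a fraction $1/(2\ell)$ of $\mathcal Y$ halves $\lambda$.

Let $\Pi=I-J_{\mathcal Y}$ and $c_\theta=\mathrm{tr}(\Pi G_\theta^{\mathcal Y})$. Put $d_\theta=c_\theta-\min_{\mathcal Y}c\in[0,\lambda]$. Any symmetric $Z$ satisfies $\|Z-\Pi Z\Pi\|\le2\|J_{\mathcal Y}Z\|$. Hence

$$\|G^{\mathcal Y}_\theta-G^{\mathcal Y}_{\theta'}-(d_\theta-d_{\theta'})\Pi\|\le2\varepsilon^\circ,\qquad G^{\mathcal Y}_\theta\succeq d_\theta\Pi-2\varepsilon^\circ I .$$

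Suppose more than a fraction $1/(2\ell)$ of $\mathcal Y$ has $d_\theta\ge\lambda/(4A_0)$. Among these there is a subset $\mathcal Z$, of relative size $\alpha\ge1/(16\ell A_0^2)$ in $\mathcal Y$, on which $d_\theta$ varies by at most $\lambda/(8A_0^2)$. The restriction of $\Pi$ to $\mathcal Z$ has norm $\alpha$. Part (a), applied to $\mathcal Z$, gives

$$\frac{\alpha\lambda}{4A_0}-2\varepsilon^\circ\le\lambda(\mathcal Z)\le A_0\Big(\varrho+2\varepsilon^\circ+\frac{\alpha\lambda}{8A_0^2}\Big).$$

This contradicts (A5).

We may therefore delete all $\theta$ with $d_\theta\ge\lambda/(4A_0)$. By (a), the remaining set has $\lambda$-value at most $A_0(\varrho+2\varepsilon^\circ)+\lambda/4\le\lambda/2$.

Start from $\mathcal X$ and repeat while (A5) holds. Since $\lambda(\mathcal X)\le2^\ell\varrho$, there are at most $\ell$ rounds of deletion, and at least half of $\mathcal X$ remains. Take $A=512\,\ell A_0^4$. ∎

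## Appendix D. Proof of Lemma 4

**Proof.** Let $\mathcal X$ be any set of $n\ge0.9|\mathcal H|$ central hypotheses. We show that some $\theta\in\mathcal X$ has $\mathrm{tr}\,C_\theta(W)\le R_1$. Sums over $x$ range over $\mathcal X$. Put $\Omega=W^{-1}$ and $\Sigma_*=\Sigma_{s_{\mathcal X}}$. We have

$$I/N+\tfrac1n\textstyle\sum_xW_x\preceq W\preceq3I. \tag{A6}$$

If $\mathcal Y\subseteq\mathcal X$ and $|\mathcal Y|\ge n/2$, then any two members of $\mathcal Y$ have a common neighbor in $\mathcal Y$. Indeed, together they have at most $0.2|\mathcal H|$ non-neighbors.

For neighbors $\theta,\theta'$, condition (3) gives

$$\Sigma_\theta-\Sigma_{\theta'}=\Xi+S_{\theta\theta'}^{1/2}\Delta_{\theta\theta'}S_{\theta\theta'}^{1/2},\qquad\pm\Xi\preceq\eta\Sigma_{\theta\vee\theta'},\quad\|\Delta_{\theta\theta'}\|_F\le2h, \tag{A7}$$

with $\Delta_{\theta\theta'}$ symmetric. Here the additive tolerance $1/N$ in $\mathcal U_\theta$ has been absorbed into $\Delta_{\theta\theta'}$. By (A6), it adds at most $3/\sqrt N$ to the Frobenius norm.

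*Step 1: damping the oracles.* We use a determinant maximization in the spirit of Lewis's change of density [19]. Put $F_x=E_x\Sigma_*^{1/2}$, and let $Y\succeq0$ maximize

$$\tfrac1n\textstyle\sum_x\log\det(I+F_xYF_x^T)-R\,\mathrm{tr}Y .$$

A maximizer exists because the linear term dominates at infinity. Define

$$D_x=(I+F_xYF_x^T)^{-1/2},\qquad Q=\tfrac1n\textstyle\sum_xE_x^TD_x^2E_x,\qquad d=\tfrac1n\sum_x\mathrm{tr}(I-D_x^2).$$

The first-order conditions are

$$\Sigma_*^{1/2}Q\Sigma_*^{1/2}\preceq RI,\qquad d=R\,\mathrm{tr}Y .$$

By (1), $B_x^TB_x\preceq RW_x$. With (A6) and $N\le R$, this gives $Q\preceq2I+\frac2n\sum_xB_x^TB_x\preceq2RW$. So for all $\theta,\theta'\in\mathcal X$,

$$\|Q^{1/2}S_{\theta\theta'}Q^{1/2}\|\le3R. \tag{A8}$$

*Step 2: random error functionals.* Let $(g_x)$ be jointly Gaussian centered vectors, each with covariance at most $I$. We apply Lemma 3 to $\phi_x=E_x^TD_xg_x/\sqrt n$. Write $\Phi=\Phi_{\mathcal X}$, and let

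$$Z=\max\|\Phi S_{\theta\theta'}^{1/2}\Delta_{\theta\theta'}\|_F^2,$$

where the maximum is over neighbors in $\mathcal X$. We have $\mathbb E\,\Phi^T\Phi\preceq Q$. So (1), (A1) and (A8) give

$$\mathbb E\varrho\le R,\qquad\mathbb EZ\lesssim h^2R\log(2n). \tag{A9}$$

Let $\Gamma$ have rows $(B_x^TD_xg_x)^T/\sqrt n$. For a unit vector $w$, the Cauchy–Schwarz inequality and (A6) give

$$\|\Gamma\Omega^{1/2}w\|^2\le\tfrac1n\textstyle\sum_x\|\tilde B_x^TD_xg_x\|^2\,\|W_x^{1/2}\Omega^{1/2}w\|^2\le\max_x\|\tilde B_x^TD_xg_x\|^2 .$$

Hence, by (1) and (A1),

$$\mathbb E\|\Gamma\Omega^{1/2}\|^2\lesssim R\log(2n). \tag{A10}$$

Let $(\mathcal Y,J)$ be either $(\mathcal X,I)$, or the set from Lemma 3(b) together with $J_{\mathcal Y}$. Let $\nu\ge\|J\Phi_{\mathcal Y}\Omega^{1/2}\|^2$, and write $\lambda=\lambda(\mathcal Y)$. For neighbors in $\mathcal Y$, (A7) gives

$$\|J\Phi_{\mathcal Y}(\Sigma_\theta-\Sigma_{\theta'})\Phi_{\mathcal Y}^T\|\le\eta\lambda+\sqrt{(\lambda+\nu)Z}.$$

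Through a common neighbor, every pair in $\mathcal Y$ satisfies twice this bound, which is at most $3\eta\lambda+\eta\nu+Z/\eta$. Since $\eta=1/(8A)$, Lemma 3 yields

$$\lambda(\mathcal Y)\le2A\varrho+\nu/5+13A^2Z. \tag{A11}$$

*Step 3: few directions are damped.* Take $\xi\sim\mathcal N(0,Y)$ and $g_x=D_xF_x\xi$. The covariance of $g_x$ is $I-D_x^2$. Moreover,

$$\tfrac1n\textstyle\sum_x\|g_x\|^2=n^{-1/2}\mathbf 1^T\Phi\Sigma_*^{1/2}\xi\le\sqrt{\lambda(\mathcal X)}\,\|\xi\| .$$

Taking expectations gives $d^2\le\mathbb E\lambda(\mathcal X)\,\mathrm{tr}Y$. Therefore $Rd\le\mathbb E\lambda(\mathcal X)$.

Take $\nu=\|\Phi\Omega^{1/2}\|^2$. The rows of $\Phi+\Gamma$ are $(D_xg_x)^T/\sqrt n$, and $\|\Omega\|\le N\le R$. So (A10) gives $\mathbb E\nu\le2Rd+O(R\log(2n))$. Now (A9) and (A11), with $(\mathcal X,I)$, give

$$Rd\le\tfrac25Rd+O(A^2h^2R\log(2n)).$$

Hence $d\lesssim A^2h^2\log(2n)$.

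*Step 4: the averaged design is good.* Now take $g_x=g\sim\mathcal N(0,I)$ for all $x$. Let $\Psi$ have rows $\psi_x^T$, where

$$\psi_x=g/\sqrt n-\phi_x=\big((I-D_x)g+B_x^TD_xg\big)/\sqrt n .$$

Put $\nu=\|\Psi\Omega^{1/2}\|^2$. Since $(I-D_x)^2\preceq I-D_x^2$, we again have $\mathbb E\nu\le2Rd+O(R\log(2n))$.

Let $\mathcal Y$ be the set from Lemma 3(b), which depends on $g$. We have $J_{\mathcal Y}\Phi_{\mathcal Y}=-J_{\mathcal Y}\Psi_{\mathcal Y}$, so (A11) applies with this $\nu$. Together with (A9) and Step 3, it gives

$$\mathbb E[\lambda(\mathcal Y)+\nu]\lesssim A^2h^2R\log(2n).$$

Let $w=\sqrt n\,1_{\mathcal Y}/|\mathcal Y|$. Then $\|w\|^2\le2$ and $\Phi^Tw+\Psi^Tw=g$. For every $\theta\in\mathcal Y$,

$$g^TC_\theta(W)g=\min_{\phi+\psi=g}\big(\phi^T\Sigma_\theta\phi+\psi^T\Omega\psi\big)\le2(\lambda(\mathcal Y)+\nu).$$

If $c_3$ is large enough, Markov's inequality makes the right side at most $R_1/14$ with probability at least $0.9$. Since $|\mathcal Y|\ge n/2$, some fixed $\theta\in\mathcal X$ has $g^TC_\theta(W)g\le R_1/14$ with probability at least $0.45$.

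Finally, for any $C\succ0$ and $t>0$,

$$\Pr(g^TCg\le t)\le e^{1/2}\,\mathbb Ee^{-g^TCg/(2t)}=e^{1/2}\det(I+C/t)^{-1/2}\le\sqrt{et/\mathrm{tr}\,C}.$$

Since $e/0.45^2<14$, we conclude that $\mathrm{tr}\,C_\theta(W)\le R_1$. ∎

## Appendix E. Proofs of Lemma 5 and Theorem 1

**Proof of Lemma 5.** By Lemma 4, each round multiplies $|\mathcal H|$ by less than $0.9$. So there are at most $T=O(\log(2|\Theta|))$ rounds. Since $\mathrm{tr}W=3$, the sample bound follows from (2) and Lemma 2(c).

All rounds observe the same $f$, so we control every possible history at once. Given $\mathcal H$, the next set is one of at most $|\Theta|+1$ sets that do not depend on the data. Hence at most $(|\Theta|+2)^T$ sets can ever occur.

Let $R$ be valid. Consider a possible set that contains $\theta^*$, its design $W=\Omega^{-1}$, and a test matrix $M$ for a pair $(\theta^*,\theta')$. Both $\Sigma_s$ and $\Omega$ are at most $S_{\theta^*\theta'}$. Put $\bar B=\Sigma_{\theta^*}(\Sigma_{\theta^*}+\Omega)^{-1}$. Except with probability $O(e^{-u})$,

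$$|f^TMf-\mathrm{tr}(M\Sigma_s)|\lesssim u,\qquad f^TM\Omega Mf\lesssim u,\qquad\|(I-\bar B)f\|^2\lesssim u\,\mathrm{tr}\,C_{\theta^*}(W). \tag{A12}$$

By the choice of $u$, with high probability these bounds hold for all such sets and tests, and the pilot succeeds.

Given $f$, independent snapshots $z,z'$ satisfy

$$\mathbb E\,z^TMz'=f^TMf,\qquad\mathrm{Var}(z^TMz')\le2f^TM\Omega Mf+\|\Omega^{1/2}M\Omega^{1/2}\|_F^2. \tag{A13}$$

Here the variance is $O(u)$. So with high probability every median in a test involving $\theta^*$ is within $O(u)<h/2$ of $\mathrm{tr}(M\Sigma_s)$. By (4), each such test rejects the opponent of $\theta^*$.

Consequently, while $\theta^*\in\mathcal H$, every unrejected hypothesis is a neighbor of $\theta^*$. So $\theta^*$ survives updates of the first kind. In an update of the second kind, $\theta^*$ is central, because it is unrejected. Since $\mathcal H$ eventually becomes empty, some round has $\theta^*\in\mathcal H$ and $\mathrm{tr}\,C_{\theta^*}(W)\le R_1$.

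In any such round, each snapshot has $\mathbb E\|\bar B(z-f)\|^2\le\mathrm{tr}(\bar B\Omega\bar B^T)\le R_1$. With high probability, at least one snapshot has $\|\bar B(z-f)\|^2\le2R_1$. By (A12), its candidate has squared error $O(uR_1)=A^{O(1)}R$. ∎

**Proof of Theorem 1.** We first analyze Algorithm 2, for $m\ge N^{5/6}$ and $m^2\le R\le6mN$. Here $k\le6m\lesssim N$. By Lemma 2(c), one snapshot costs

$$\tilde O\Big(1+\frac Rm\cdot\frac N{k^{3/2}}\Big)\le\tilde O\Big(1+\frac{N^{5/2}}{m^2}\Big)\le\tilde O(m).$$

So Algorithm 2 takes $\tilde O(m)$ samples.

Let $R$ be valid, and put $a_\theta=\|E'_\theta f\|^2$. By (5), $\|E'_\theta\|_F^2\lesssim N$ and $\|E'_\theta\|^2\lesssim N/k$. Apply (A13) with $M=E_\theta'^TE'_\theta$ and $\Omega=k^{3/2}I$. The statistic has mean $a_\theta$ and variance

$$O(k^{1/2}Na_\theta+k^2N^2)=O(R(a_\theta+R)).$$

By (2), with high probability every median is within $a_\theta/2+O(R)$ of $a_\theta$. The selected $\theta$ then has $a_\theta\le3a_{\theta^*}+O(R)$, and $\mathbb Ea_{\theta^*}\le R$.

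The noise in step 3 has mean squared norm at most $R$. In step 4, the term $dmN/n$ of Lemma 1(a) is at most $R$. So, outside the failure events, the recorded candidate has mean squared error $O(R)$.

Now consider Algorithm 3. It takes $A^{O(1)}n$ samples, because the logarithm of the number of candidates is $A^{O(1)}$. Write $\mathcal R=\mathcal R_m(s)$, and choose $R=2^jN$ in $[3\mathcal R,6\mathcal R]$. By Lemma 2(a), $\mathbb E\|f-P_mf\|^2\le\mathcal R$. There is a candidate of error $A^{O(1)}\mathcal R$ in each of the following cases:

1. $\mathcal R\ge m^2N/n$, by Lemma 1(a);
2. $\mathcal R\le8n^2$, by Lemma 5;
3. $m\ge N^{5/6}$ and $m^2\le\mathcal R\le mN$, by the analysis of Algorithm 2.

Lemma 1(b) preserves this bound up to a constant. With high probability $\|f\|\le N^{\omega+1}$, and then the final projection does not increase the error. Because the output is bounded, the Cauchy–Schwarz inequality shows that the failure events contribute $O(1)$ to its mean squared error.

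Taking $n=m$ proves (a) and (c). Taking $n=m+\lceil N^{1/3}m^{2/3}\rceil$ makes the first two cases exhaustive. If $m<N^{5/6}$, one may instead use (a) at budget $\lceil N^{5/6}\rceil$, since the benchmark in the original units decreases with the budget. This proves (b). ∎

## Appendix F. Proof of Theorem 2(a)

**Proof.** If $m\le N^{1/3}$, use Lemma 1(a) with $P=P_m$, $g=0$ and $n=m^2$. By Lemma 2(a), the error is $O(\mathcal R_m)$.

Let $m>N^{1/3}$. The same estimator with $n=\lceil mN^{1/3}\rceil$ has error $O(\mathcal R_m)$ whenever $\mathcal R_m\ge mN^{2/3}$. We record it as a candidate. It remains to treat the levels $R=2^jN\le6mN^{2/3}$. For each of them, put

$$r=\max\{1,(N^2/R)^{1/3}\},\qquad D=\lceil\sqrt{2Rr}\rceil,\qquad v=8R/D .$$

Let $H$ be the diagonal matrix of counts from Lemma 2(b), which is computed without taking samples. Set $W=H/v+rI/N$, so that $\mathrm{tr}W\lesssim r\log N$.

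For $\theta\in\Theta(R,1/2)$, let $C=C_\theta(W)$. Then $\|C\|\le N/r$, and $\max_iC_{ii}\le v$ by Lemma 2. Adding the oracle design gives $C'=(C^{-1}+W_\theta)^{-1}$, which satisfies $\mathrm{tr}\,C'\le R$ and $C-C'\preceq CW_\theta C$. Therefore

$$\mathrm{tr}\,C\le R+\|C\|\,\mathrm{tr}(W_\theta C)\le R+Nv/r\le9R .$$

Take the pilot and one $W$-snapshot $z$. Record $\Sigma_\theta(\Sigma_\theta+W^{-1})^{-1}z$ for every $\theta$. If $R$ is valid, the candidate for $\theta^*$ has mean squared error at most $9R$ outside the failure event of the pilot. The cost is $\tilde O(mr+\sqrt{Rr})=\tilde O(mN^{1/3})$.

Finish as in step 4 of Algorithm 3, which costs $\tilde O(m)$ by (2). No sample location depends on an observed value. ∎

## Appendix G. Proofs of Theorems 2(b) and 3

We use the instances of Section 5. Fix $\theta$, and let $W$ be the design realized by a strategy, so that $\mathrm{tr}W\le\rho$. For each $c$, let $\xi_c$ be a coefficient vector equal to $\sqrt N/k$ on target $c$. It may depend on $W$. Define

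$$Q_c=\sum_j\frac{\xi_c(j)^2}{s^\theta(j)}+(V\xi_c)^TWV\xi_c,\qquad Q=\sum_cQ_c,$$

where $s^\theta(j)$ is the variance assigned to column $j$ of $V$.

By the Cauchy–Schwarz inequality, the posterior variance of target $c$ is at least $N/(k^2Q_c)$. Summing over $c$ shows that the mean squared error is at least $\mathbb E[N/Q]$, even if the estimator is told $\theta$. By (7), a $(\rho,K)$-competitive strategy must therefore satisfy

$$\mathbb E[1/Q]\le8K\quad\text{for every }\theta. \tag{A14}$$

**Proof of Theorem 2(b).** Use the tree version with $\kappa=\lceil16K\log_2^2N\rceil$. Let $k=n$ be the largest power of two not exceeding

$$\min\big\{m,\ (N/(64\kappa^4\log_2N))^{1/3}\big\}.$$

Then $\mathcal E\le N$. If this minimum is below $2$, the claim follows from $\rho\ge1$.

The complement of $\theta$ is a disjoint union of $p$ dyadic intervals. On the active blocker of each, give $\xi_c$ the value $-\sqrt{t_j/\beta}$, where $j$ is its level. All other entries, apart from target $c$, are zero. Then $V\xi_c$ equals $1$ at $(c,\theta)$ and vanishes at all other probes. Moreover,

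$$\|\xi_c\|^2\le N/k^2+pt_1/\beta\le2N/k^2 .$$

Choose $U$ so that (6) holds for these $kn$ vectors. Then

$$Q\le\frac1k+\frac{p^2}\kappa+\sum_cW_{(c,\theta),(c,\theta)}+O\Big(\frac{\rho\log N}k\Big).$$

Let $\theta$ be uniform. For a batch strategy, $W$ is independent of $\theta$, so the third term has mean at most $\rho/n$. Hence $\mathbb EQ\le1/(16K)+O(\rho\log N/k)$.

By Jensen's inequality and (A14), $\mathbb EQ\ge1/(8K)$. So $\rho\gtrsim k/(K\log N)$, which implies the stated bound. ∎

**Proof of Theorem 3.** We may assume that $K^2\rho^4m^3\log^2N\le c_0N$ for a small constant $c_0$, since otherwise the claim holds. Use the flat version with $k=m$, $n=\lceil10\rho m\rceil$ and $\kappa=\lceil20K\rho\rceil$. Then $\rho\mathcal E\log^2N\lesssim c_0N$. Choose $U$ so that (6) holds for all coordinate vectors.

We first show that the strategy is unlikely to find the clean probes. Let $b_i$ be the total contribution of the blockers at bulk vertex $i$. It is centered Gaussian with variance $O(\mathcal E\log N/N)$. Consider the modified experiment in which all $b_i$ are deleted.

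Given all signal coefficients, the Kullback–Leibler divergence between the two observation histories is at most $(\rho/2)\max_ib_i^2$. Its mean is $O(c_0)$ by (A1). By Pinsker's inequality, the histories are within $0.1$ in total variation when $c_0$ is small.

In the modified experiment, the blockers contribute independent $\mathcal N(0,\beta+\beta/\kappa)$ values at all probes $(c,x)$ with $x\ne\theta$. Until some probe $(c,\theta)$ is sampled, the history can therefore be coupled with one in which this holds for every $x$. That history does not depend on $\theta$. For uniform $\theta$, it samples a probe $(c,\theta)$ with probability at most $\rho m/n\le0.1$. Hence, for some $\theta$, the real strategy avoids all probes $(c,\theta)$ with probability at least $0.8$.

On this event, let $n_c$ be the number of distinct sampled probes $(c,x)$. Give $\xi_c$ the value $-\sqrt{t_j/\beta}$ on the active blocker of each of them, and zero on all other columns except target $c$. These values have magnitude at most $4\sqrt\kappa$, and $V\xi_c$ vanishes at every sampled probe. Since $\sum_cn_c\le\rho m$, the triangle inequality and (6) give

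$$Q\le\frac1m+\frac\rho\kappa+O\Big(\rho\log N\Big(\frac1m+\frac{\kappa\rho^2m^2}N\Big)\Big)\le\frac1{20K}+O\Big(\frac{\rho\log N}m\Big).$$

By (A14), the right side is at least $1/(10K)$. So $\rho\gtrsim m/(K\log N)$. ∎
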